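\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{setspace}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\DCS}{D^{\mathrm{CS}}}
\newcommand{\cint}{c_{\mathrm{int}}}
\allowdisplaybreaks
\begin{document}
\onecolumn
\setstretch{1.3}
\title{Sharp Bounds on the R\'enyi Cost of Exact Sampling via Causal Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}

\begin{abstract}
We consider exact sampling from $P$ using shared samples from $Q$, where the transmitted index $K$ is charged Campbell's exponential cost of order $t>0$ or the R\'enyi entropy of order $\alpha=\frac{1}{1+t}$. Recent work determines these costs up to an additive constant. For all $P\ll Q$, we show that the infimum of $2^{(1-\alpha)H_\alpha(K)}$ over causal samplers lies between $J_\alpha-t$ and $J_\alpha$, where $J_\alpha$ is an explicit integral, and that neither end can be moved by a constant. The optimal causal entropy is thus determined up to an error exponentially small in that entropy. It exceeds the noncausal optimum by at most $\frac{1}{1-\alpha}\log\frac1\alpha$ bits, which disproves the conjecture of Hill, Alajaji, and Linder that their separation between causal and noncausal samplers holds without a monotonicity assumption. For $n$ i.i.d.\ samples, if some R\'enyi divergence of order above $1/\alpha$ is finite and $P$ is not $Q$ conditioned on an event, the causal and noncausal optimal entropies both equal $nD_{1/\alpha}(P\|Q)+\frac12\log n+C+o(1)$, with $C$ explicit. If the log-likelihood ratio is also nonlattice, we find the optimal Campbell cost itself up to $o(1)$ and show that the Poisson functional representation does not attain it. We also determine the optimal Arimoto entropy for simulating a finite memoryless channel up to an exponentially small error, under a nondegeneracy condition.
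\end{abstract}

\section{Introduction}
In exact sampling, a sender and a receiver both see an i.i.d.\ sequence $\{U_i\}_{i\ge1}$ with distribution $Q$. The sender must name an index $K$ for which $U_K$ has a prescribed distribution $P$. This task underlies most protocols for channel simulation~\cite{harsha,sfrl}. The index is sent with a uniquely decodable binary code $\mathcal C$. When long codewords are especially harmful, a natural figure of merit is Campbell's cost~\cite{campbell}
\begin{equation}
L(t)=\frac1t\log\E\big[2^{t\,l(\mathcal C(K))}\big],\qquad t>0,
\end{equation}
where $l$ denotes length. For the best code, $L(t)$ is within one bit of the R\'enyi entropy $H_\alpha(K)$ of order $\alpha=\frac1{1+t}$.

Hill, Alajaji, and Linder~\cite{hal} introduced this problem. They bounded the optimal cost below by $D_{1/\alpha}(P\|Q)$ and above by $(1+\epsilon)D_{1+(1+\epsilon)t}(P\|Q)$, up to constants, using the Poisson functional representation for the upper bound. That sampler is noncausal: it inspects later samples before settling on an earlier one. They proved that causal samplers with a nonincreasing index distribution have, in general, a larger cost per sample, and conjectured that monotonicity is not needed. Later work~\cite{fanwagner,fhal} narrowed the gap between the upper and lower bounds to an additive constant.

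This paper goes below the additive constant. We determine the optimal R\'enyi entropy of causal samplers, for every $P\ll Q$, up to an error that is exponentially small in the entropy. For product distributions satisfying a moment condition and a nondegeneracy condition, the same causal samplers come within an exponentially small error of the optimum over \emph{all} samplers. This gives the optimal entropy up to $o(1)$, constant term included.

The construction reverses greedy rejection sampling~\cite{harsha,agrs}. That algorithm cuts the graph of $\dd P/\dd Q$ into horizontal layers and serves them from the bottom up. It reaches the high layers with small probability, so it must spread them over many indices. An exponential cost is governed by precisely these layers. We serve them first, while the sampler is still almost certain to be running.

Section~\ref{sec:prelim} fixes definitions, reviews earlier work, and lists our results. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the one-shot lower and upper bounds. Section~\ref{sec:asym} treats product distributions and memoryless channels, and Section~\ref{sec:examples} gives examples. Technical proofs are in the Appendix.

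\textit{Notation:} We write $\log$ and $\ln$ for the binary and natural logarithms, $P^{\otimes n}$ for the $n$-fold product of $P$, and $\E_Q$ for expectation under $Q$. Throughout, $0<\alpha<1$ is fixed, $t=\frac{1-\alpha}{\alpha}$, and $\bar\alpha=\frac{1+\alpha}{2}$. Constants in $O(\cdot)$ may depend on everything except the blocklength $n$.

\section{Preliminaries and Contributions Summary}\label{sec:prelim}
\subsection{R\'enyi Information Measures}
For an index $K$ with $p_k=\Pb(K=k)$, let $S_\alpha(K)=\sum_kp_k^\alpha$, so that $H_\alpha(K)=\frac1{1-\alpha}\log S_\alpha(K)$.
\begin{proposition}[\!\cite{campbell}]\label{prop:campbell}
Every uniquely decodable code for $K$ has $L(t)\ge H_\alpha(K)$, and some such code has $L(t)\le H_\alpha(K)+1$.
\end{proposition}
For $P\ll Q$, put $r=\dd P/\dd Q$. The R\'enyi divergence of order $\beta>1$ is $D_\beta(P\|Q)=\frac1{\beta-1}\log\E_P[r^{\beta-1}]$. It is strictly increasing in $\beta$ while finite, unless $r$ is $P$-a.s.\ constant, that is, unless $P=Q(\cdot\mid A)$ for an event $A$. The \emph{width function}~\cite{goc} and its integral are
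\begin{equation}
w(h)=Q(r>h),\qquad F(h)=\int_0^hw(y)\,\dd y=\E_Q[\min\{r,h\}].
\end{equation}
Thus $w$ is a nonincreasing probability density on $(0,\infty)$ with $w\le1$. We define
\begin{equation}\label{eq:WJ}
W_\alpha=\int_0^\infty w(h)^\alpha\,\dd h,\qquad
J_\alpha=\int_0^\infty w(h)^\alpha F(h)^{\alpha-1}\,\dd h,\qquad
\DCS_\alpha=\frac{1}{1-\alpha}\log W_\alpha .
\end{equation}
The last quantity is the order-$\alpha$ version of the channel simulation divergence of~\cite{goc}. Let $g(x)=1/w(F^{-1}(x))$ for $0<x<1$. This function is nondecreasing, and the substitution $x=F(h)$ gives
\begin{equation}\label{eq:g}
\int_0^xg(y)\,\dd y=F^{-1}(x),\qquad W_\alpha=\int_0^1g(x)^{1-\alpha}\,\dd x,\qquad J_\alpha=\int_0^1g(x)^{1-\alpha}x^{\alpha-1}\,\dd x .
\end{equation}

We record three elementary tools. First, H\"older's inequality gives, on any measure space, for $f\ge0$ and $\omega>0$,
\begin{equation}\label{eq:holder}
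\int f^\alpha\le\Big(\int f\omega^{-t}\Big)^\alpha\Big(\int\omega\Big)^{1-\alpha}.
\end{equation}
Second, if $v(h)=\Pb(T>h)$ for a random variable $T\ge0$, then $hv(h)^\alpha\le\int_0^hv^\alpha$, and so
\begin{equation}\label{eq:lorentz}
\E[T^{1/\alpha}]=\frac1\alpha\int_0^\infty\big(hv(h)^\alpha\big)^tv(h)^\alpha\,\dd h\le\Big(\int_0^\infty v(h)^\alpha\,\dd h\Big)^{1/\alpha}.
\end{equation}
In particular $\DCS_\alpha\ge D_{1/\alpha}(P\|Q)$. Third, for $0\le q\le1$ let
\begin{equation}
m(q)=\int_{1-q}^1(x^{\alpha-1}-1)\,\dd x=\frac{1-(1-q)^\alpha}{\alpha}-q .
\end{equation}
Then
\begin{equation}\label{eq:m}
\frac{1-\alpha}{2}q^2\le m(q)\le tq^2,\qquad m(q)\le tq\big(1-(1-q)^\alpha\big).
\end{equation}
The first two bounds hold because the power series of $m$ has nonnegative coefficients, begins with $\frac{1-\alpha}2q^2$, and sums to $t$ at $q=1$. The third is a rearrangement of $1-q\le(1-q)^\alpha(1-(1-\alpha)q)$, which is Bernoulli's inequality.

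\subsection{Problem Setup}
Let $P\ll Q$ be distributions on a Polish space. An \emph{exact sampler} is a positive integer-valued function $K$ of $\{U_i\}_{i\ge1}$ and of independent private randomness $V$, such that $U_K\sim P$. The code $\mathcal C$ does not depend on $\{U_i\}$. The sampler is \emph{causal}~\cite{liuverdu,goc} if $K$ is a stopping time of the filtration $\sigma(V,U_1,\dots,U_k)$. In that case $\{K\ge k\}$ is independent of $U_k$.

We write $H^*_\alpha$ and $L^*(t)$ for the infima of $H_\alpha(K)$ and $L(t)$ over all exact samplers and codes, and $H^{\mathrm c}_\alpha$ and $L^{\mathrm c}(t)$ for the infima over causal samplers. An extra subscript $n$ refers to the pair $(P^{\otimes n},Q^{\otimes n})$.

In \emph{channel simulation}, the target depends on an input $X$ seen only by the sender. Following~\cite{fhal}, let
\begin{equation}\label{eq:arimoto}
R^*_\alpha(X\to Y)=\inf\ \frac1t\log\E\Big[\Big(\sum_y\Pb(Y=y\mid Z)^\alpha\Big)^{1/\alpha}\Big],
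\end{equation}
the least Arimoto conditional entropy over all representations $Y=f(X,Z)$ of the given joint distribution with $Z$ independent of $X$. The optimal Campbell cost of channel simulation is within one bit of $R^*_\alpha$~\cite[Eq.~(13)]{fhal}.

\subsection{Prior Work}
For expected length, Harsha et al.~\cite{harsha} and Li and El Gamal~\cite{sfrl} determined the cost up to a logarithmic term. Goc and Flamich~\cite{goc} introduced the channel simulation divergence $-\int w\log w$ and showed that greedy rejection sampling comes within $\log(e+1)$ bits of it. Refinements for channel simulation appear in~\cite{fsw,ringtoss,fhal,li2026}.

For the Campbell cost, Theorems 1 and 2 of~\cite{hal} give, for every $\epsilon>0$,
\begin{equation}\label{eq:hal}
D_{1/\alpha}(P\|Q)+\frac{\log\alpha}{t}-1\le L^*(t)\le(1+\epsilon)D_{1+(1+\epsilon)t}(P\|Q)+c_1(\alpha,\epsilon),
\end{equation}
where $c_1(\alpha,\epsilon)\to\infty$ as $\epsilon\to0$. Building on Liu and Verd\'u~\cite{liuverdu}, Theorem 5 of~\cite{hal} treats causal samplers with nonincreasing $p_k$. Their asymptotic cost per sample is at least $D_{1/(1-t)}(P\|Q)$ if $t<1$ (under a moment condition), and at least $D_\infty(P\|Q)$ if $t\ge1$. That paper conjectures that the separation from noncausal samplers persists without monotonicity. It also suggests that the Poisson functional representation may be optimal for every cost.

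Flamich, Hill, Alajaji, and Linder~\cite[Thm.~3]{fhal} defined a R\'enyi functional information $I_{F,\alpha}$ and proved
\begin{equation}\label{eq:fhal}
I_{F,\alpha}(X\to Y)\le R^*_\alpha(X\to Y)\le I_{F,\alpha}(X\to Y)+\frac{1-\alpha}{\alpha}+\frac{\log(1/\alpha)}{1-\alpha}.
\end{equation}
Fan and Wagner~\cite{fanwagner} independently defined a R\'enyi channel simulation divergence and obtained a related characterization for exact sampling, using a layered scheme with Poisson processes. Our knowledge of~\cite{fanwagner} is limited to the account in~\cite{fhal}. We claim no novelty for the quantity $\DCS_\alpha$, for the lower bound $H^*_\alpha\ge\DCS_\alpha$ and its channel analogue, or for the fact that noncausal schemes meet these bounds within a constant.

\subsection{Contributions}
\begin{itemize}
\item For all $P\ll Q$, we prove
\begin{equation}\label{eq:main}
J_\alpha-t\ \le\ 2^{(1-\alpha)H^{\mathrm c}_\alpha}\ \le\ J_\alpha ,
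\end{equation}
and show that neither side can be improved by an additive constant (Theorems~\ref{thm:lower} and~\ref{thm:upper}, Remark~\ref{rem:sharp}).
\item We bound $H^{\mathrm c}_\alpha-\DCS_\alpha$, and hence $H^*_\alpha-\DCS_\alpha$, by a term that decays exponentially in $\DCS_\alpha-\DCS_{\bar\alpha}$. This term never exceeds $\frac{\log(1/\alpha)}{1-\alpha}$, which is the best constant possible even for noncausal samplers (Corollary~\ref{cor:gap}). The conjectured separation between causal and noncausal samplers therefore fails.
\item Suppose $D_\beta(P\|Q)<\infty$ for some $\beta>1/\alpha$ and $P$ is not of the form $Q(\cdot\mid A)$. We determine $H^*_{\alpha,n}$ and $H^{\mathrm c}_{\alpha,n}$ up to $o(1)$. We do the same for $L^*_n(t)$ and $L^{\mathrm c}_n(t)$, unless $\log r$ is lattice with rational span (Theorem~\ref{thm:iid}). In the nonlattice case, the Poisson functional representation stays a positive distance above these optima (Proposition~\ref{prop:pfr}).
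\item For finite memoryless channels with i.i.d.\ input that satisfy a nondegeneracy condition, we determine $R^*_\alpha$ up to an error exponentially small in $n$, in place of the constant in~\eqref{eq:fhal} (Theorem~\ref{thm:channel}).
\end{itemize}

\section{Lower Bounds on the Campbell Cost}\label{sec:lower}
We state the one-shot bounds for $S_\alpha(K)$. Proposition~\ref{prop:campbell} converts them into bounds on $L(t)$.
\begin{theorem}\label{thm:lower}
Let $P\ll Q$. Every exact sampler has $S_\alpha(K)\ge W_\alpha$. Every causal exact sampler also has
\begin{equation}\label{eq:causallower}
S_\alpha(K)\ge J_\alpha-t .
\end{equation}
\end{theorem}
The new statement is~\eqref{eq:causallower}. The factor $F^{\alpha-1}$ in $J_\alpha$ accounts for the probability that a causal sampler has not yet stopped. The first statement is a special case of the following lemma, whose full strength is needed in Section~\ref{sec:asym}. Similar majorization arguments appear in~\cite{sfrl,goc,fhal}.
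\begin{lemma}\label{lem:major}
Let $\psi:[0,\infty)\to[0,\infty)$ be continuous and concave with $\psi(0)=0$. Every exact sampler satisfies $\sum_k\psi(p_k)\ge\int_0^\infty\psi(w(h))\,\dd h$.
\end{lemma}
\begin{proof}
Let $a_k(u)=\Pb(K=k\mid U_k=u)$. Then $p_k=\E_Q[a_k]$, and exactness means that $\sum_ka_k=r$ $Q$-a.s. Any $j$ indices therefore have total probability at most $\E_Q[\min\{r,j\}]=F(j)$. Given $\lambda>0$, let $j$ be the number of indices with $p_k>\lambda$. Then
\[
\sum_k\min\{p_k,\lambda\}\ge\lambda j+1-F(j)\ge\int_0^\infty\min\{w(h),\lambda\}\,\dd h .
\]
On $[0,1]$ we can write $\psi(y)=\int\min\{y,\lambda\}\,\nu(\dd\lambda)$ for a positive measure $\nu$ on $(0,1]$. Integrating against $\nu$ proves the lemma.
\end{proof}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:major} with $\psi(y)=y^\alpha$ gives the first claim. Now let $K$ be causal with $S_\alpha(K)<\infty$, and put $s_k=\Pb(K\ge k)$. Causality gives $a_k\le s_k$ $Q$-a.s. Sums below run over the indices with $p_k>0$. For these, the intervals $I_k=(s_{k+1},s_k]$ partition $(0,1]$. Put $q_k=p_k/s_k$, let $f=1/q_k$ on $I_k$, and let $\tilde g$ be the nondecreasing rearrangement of $f$.

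We first compare $\tilde g$ with $g$. Let $E\subset(0,1]$ have Lebesgue measure $|E|=x<1$. Put $\theta_k=|E\cap I_k|/p_k\in[0,1]$ and $h=\int_Ef=\sum_k\theta_ks_k$. Then $\sum_k\theta_ka_k\le\min\{r,h\}$, and taking expectations under $Q$ gives $x\le F(h)$. Thus $\int_Ef\ge F^{-1}(x)$. Minimizing over $E$ and using~\eqref{eq:g},
\begin{equation}\label{eq:dominate}
\int_0^x\tilde g\ \ge\ \int_0^xg\qquad\text{for all }0<x<1 .
\end{equation}
Let $\tilde J=\int_0^1\tilde g(x)^{1-\alpha}x^{\alpha-1}\,\dd x$ and $\omega(x)=\tilde g(x)^{-\alpha}x^{\alpha-1}$. The function $\omega$ is positive and nonincreasing, hence a mixture of indicators of intervals $(0,x)$. So~\eqref{eq:dominate} implies $\int g\omega\le\int\tilde g\omega=\tilde J$. By H\"older's inequality,
\begin{equation}\label{eq:JleJ}
J_\alpha=\int_0^1(g\omega)^{1-\alpha}(\tilde g\omega)^\alpha\le\tilde J .
\end{equation}

It remains to bound $\tilde J$. Since $x^{\alpha-1}$ is decreasing, the rearrangement inequality gives
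\begin{align}
\tilde J\le\int_0^1f(x)^{1-\alpha}x^{\alpha-1}\,\dd x
&=\sum_kq_k^{\alpha-1}s_k^\alpha\big(q_k+m(q_k)\big)\nonumber\\
&\le\sum_kp_k^\alpha+t\sum_kq_k^\alpha\big(s_k^\alpha-s_{k+1}^\alpha\big)\label{eq:usem}\\
&\le S_\alpha(K)+t .\nonumber
\end{align}
In~\eqref{eq:usem} we used the last bound in~\eqref{eq:m} and $s_{k+1}=s_k(1-q_k)$. Together with~\eqref{eq:JleJ}, this proves~\eqref{eq:causallower}.
\end{proof}

\section{Upper Bounds using Descending Rejection Sampling}\label{sec:upper}
We now match~\eqref{eq:causallower} up to its additive term $t$.
\begin{theorem}\label{thm:upper}
Let $P\ll Q$. For every $\delta>0$ there is a causal exact sampler with $S_\alpha(K)\le J_\alpha+\delta$. If $r$ is bounded, one can take $\delta=0$.
\end{theorem}
Theorems~\ref{thm:lower} and~\ref{thm:upper} together give~\eqref{eq:main}. When $J_\alpha$ is finite, they imply
\[
0\le\frac{\log J_\alpha}{1-\alpha}-H^{\mathrm c}_\alpha\le\frac{\log e}{\alpha}\,2^{-(1-\alpha)H^{\mathrm c}_\alpha}.
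\]
The sampler for bounded $r$ is the following.
\begin{definition}[Descending rejection sampling]\label{def:drs}
Let $h_1=\operatorname{ess\,sup}_Qr<\infty$, and define $s_k=F(h_k)$ and $h_{k+1}=h_k-s_k$. For $k=1,2,\dots$, if no sample has been accepted so far, accept $U_k$ with probability
\[
\frac{\min\{r(U_k),h_k\}-\min\{r(U_k),h_{k+1}\}}{s_k}.
\]
The output $K$ is the accepted index.
\end{definition}
Its analysis rests on two lemmas. The first controls a single step, with a correction that telescopes. Goc and Flamich~\cite[Thm.~V.2]{goc} use a telescoping correction in the same way for the Shannon entropy of greedy rejection sampling.
\begin{lemma}\label{lem:step}
Let $v:[0,1]\to[0,1]$ be nonincreasing with $q=\int_0^1v>0$. Let $\Phi(z)=1-\int_z^1v$ and $\kappa=\frac{t}{3-\alpha}$. Then
\[
q^\alpha\le\int_0^1v(z)^\alpha\Phi(z)^{\alpha-1}\,\dd z+\kappa\big[(1-q)^\alpha v(0)^\alpha-v(1)^\alpha\big].
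\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}
\begin{lemma}\label{lem:JW}
For all $P\ll Q$, we have $W_\alpha\le J_\alpha\le W_\alpha+tW_{\bar\alpha}^2\le W_\alpha/\alpha$.
\end{lemma}
\begin{proof}
The first inequality holds because $F\le1$. Let $G=g^{(1-\alpha)/2}$, so that $W_{\bar\alpha}=\int_0^1G$ and $W_\alpha=\int_0^1G^2$ by~\eqref{eq:g}. Each set $\{G>y\}$ is empty or an interval with right endpoint $1$; call its length $\ell(y)$. Writing $G=\int_0^\infty\ind\{G>y\}\,\dd y$ and using~\eqref{eq:m},
\[
\int_0^1G(x)^2(x^{\alpha-1}-1)\,\dd x=\iint m\big(\min\{\ell(y),\ell(y')\}\big)\,\dd y\,\dd y'\le t\iint\ell(y)\ell(y')\,\dd y\,\dd y'=tW_{\bar\alpha}^2 .
\]
This is the second inequality. The third follows from $(\int G)^2\le\int G^2$ and $1+t=1/\alpha$.
\end{proof}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose first that $r$ is bounded, and use Definition~\ref{def:drs}. Since $F(h)\le h$, the levels $h_k$ are nonnegative. They decrease to a zero of $F$, and $F>0$ on $(0,\infty)$, so $h_k\to0$ and $s_k\to0$. Starting from $s_1=1$, induction on $k$ gives $\Pb(K\ge k)=s_k$ and
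\[
\Pb(K=k,\,U_k\in\dd u)=\big(\min\{r(u),h_k\}-\min\{r(u),h_{k+1}\}\big)\,Q(\dd u).
\]
In particular, a step with $s_k=0$ is never reached. Summing over $k$ shows that $U_K\sim P$. The sampler is clearly causal.

For $s_k>0$, apply Lemma~\ref{lem:step} to $v(z)=w(h_{k+1}+zs_k)$. Here $q=p_k/s_k>0$ and $\Phi(z)=F(h_{k+1}+zs_k)/s_k$. Multiplying by $s_k^\alpha$ gives
\[
p_k^\alpha\le\int_{h_{k+1}}^{h_k}w^\alpha F^{\alpha-1}\,\dd h+\kappa\big[(s_{k+1}w(h_{k+1}))^\alpha-(s_kw(h_k))^\alpha\big].
\]
The brackets telescope to $0$, because $w(h_1)=0$ and $s_k\to0$. Hence $S_\alpha(K)\le J_\alpha$.

Now let $r$ be unbounded. We may assume that $J_\alpha$, and so $W_\alpha$, is finite. For a bounded $f\ge0$ with $\E_Q[f]>0$, define $W(f)$ and $J(f)$ by~\eqref{eq:WJ} with $f$ in place of $r$. For $c>0$ we have $W(cf)=cW(f)$ and $J(cf)=c^\alpha J(f)$. Lemma~\ref{lem:JW} therefore gives
\begin{equation}\label{eq:Jf}
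J(f)\le\alpha^{-1}\,W(f)\,\E_Q[f]^{\alpha-1}.
\end{equation}
Fix $0<\epsilon<1$ and let $\eta_i=\epsilon2^{-i}$ for $i\ge1$. Choose $M_1<M_2<\cdots$ tending to infinity, with $F(M_1)\ge\frac12$ and $\int_{M_i}^\infty w^\alpha\le\eta_i$. Put
\[
f_0=(1-\epsilon)\min\{r,M_1\},\qquad f_i=\eta_i\min\{r,M_1\}+\min\{r,M_{i+1}\}-\min\{r,M_i\}\quad(i\ge1).
\]
These functions are bounded and sum to $r$. We have $J(f_0)=(1-\epsilon)^\alpha\int_0^{M_1}w^\alpha F^{\alpha-1}\le J_\alpha$. For $i\ge1$, we have $\E_Q[f_i]\ge\eta_i/2$ and
\[
W(f_i)=\eta_i\int_0^{M_1}w^\alpha+\int_{M_i}^{M_{i+1}}w^\alpha\le\eta_i(W_\alpha+1).
\]
So $J(f_i)\le2\alpha^{-1}(W_\alpha+1)\eta_i^\alpha$ by~\eqref{eq:Jf}.

Partition the positive integers into infinite sets $N_0,N_1,\dots$. The sender privately draws $i$ with probability $\lambda_i=\E_Q[f_i]$. It then runs Definition~\ref{def:drs} for the density $f_i/\lambda_i$ on the samples indexed by $N_i$, in increasing order. This sampler is causal and exact, and
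\[
S_\alpha(K)\le\sum_{i\ge0}\lambda_i^\alpha J(f_i/\lambda_i)=\sum_{i\ge0}J(f_i)\le J_\alpha+\frac{2(W_\alpha+1)}{\alpha(2^\alpha-1)}\,\epsilon^\alpha .
\]
Taking $\epsilon$ small finishes the proof.
\end{proof}
Theorem~\ref{thm:upper} also locates the optimum over all samplers.
\begin{corollary}\label{cor:gap}
If $W_\alpha=\infty$, every exact sampler has infinite cost. Otherwise,
\begin{equation}\label{eq:gap}
\DCS_\alpha\le H^*_\alpha\le H^{\mathrm c}_\alpha\le\DCS_\alpha+\frac{1}{1-\alpha}\log\Big(1+t\,2^{-(1-\alpha)(\DCS_\alpha-\DCS_{\bar\alpha})}\Big)\le\DCS_\alpha+\frac{\log(1/\alpha)}{1-\alpha}.
\end{equation}
In particular,
\begin{equation}\label{eq:gap2}
H^{\mathrm c}_\alpha-\DCS_\alpha\le\frac{\log e}{\alpha}\cdot\frac{W_{\bar\alpha}^2}{W_\alpha}
\qquad\text{and}\qquad
L^{\mathrm c}(t)\le L^*(t)+\frac{\log(1/\alpha)}{1-\alpha}+1 .
\end{equation}
\end{corollary}
\begin{proof}
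For~\eqref{eq:gap}, combine Theorems~\ref{thm:lower} and~\ref{thm:upper} with Lemma~\ref{lem:JW}, noting that $W_{\bar\alpha}^2=2^{(1-\alpha)\DCS_{\bar\alpha}}$. Then~\eqref{eq:gap2} follows from $\ln(1+x)\le x$ and Proposition~\ref{prop:campbell}.
\end{proof}
The second bound in~\eqref{eq:gap2} is uniform in $P$ and $Q$. So causality never changes the asymptotic cost per sample, and the monotonicity assumption in~\cite[Thm.~5]{hal} cannot be dropped. This does not conflict with the moment bounds of~\cite{liuverdu}. The index of our sampler is typically very large, but the code gives its short codewords to the likely indices, not to the small ones.
\begin{remark}[Sharpness]\label{rem:sharp}
Let $P=Q(\cdot\mid A)$ with $Q(A)=q$, so that $W_\alpha=q^{\alpha-1}$ and $J_\alpha=q^{\alpha-1}/\alpha$. For any exact sampler, any $j$ indices have total probability at most $1-(1-q)^j$. By the argument of Lemma~\ref{lem:major}, it is optimal to select the first sample in $A$. Hence
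\[
2^{(1-\alpha)H^*_\alpha}=2^{(1-\alpha)H^{\mathrm c}_\alpha}=\frac{q^\alpha}{1-(1-q)^\alpha}\ge J_\alpha-tq^\alpha,
\]
where the inequality is the last bound in~\eqref{eq:m}. At $q=1$, the left inequalities of~\eqref{eq:main} and~\eqref{eq:gap} are equalities. As $q\to0$, the slack in the right inequality of~\eqref{eq:main} tends to $0$, and $H^*_\alpha-\DCS_\alpha\to\frac{\log(1/\alpha)}{1-\alpha}$.
\end{remark}
\begin{remark}
To compare with~\eqref{eq:hal}, let $\beta=1+(1+\epsilon)t$ and $B=2^{D_\beta(P\|Q)}<\infty$. Apply~\eqref{eq:holder} to $w$ with $\omega(h)=\min\{1,(h/B)^{-1-\epsilon}\}$. Here $\int\omega=B(1+1/\epsilon)$ and $\int w\omega^{-t}\le1+1/\beta\le2$. With~\eqref{eq:lorentz}, this gives
\[
D_{1/\alpha}(P\|Q)\le\DCS_\alpha\le D_\beta(P\|Q)+\log(1+1/\epsilon)+1/t .
\]
So Corollary~\ref{cor:gap} implies bounds of the form~\eqref{eq:hal}, without the factor $1+\epsilon$ and with a causal sampler.
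\end{remark}

\section{Asymptotic Results}\label{sec:asym}
We turn to the pair $(P^{\otimes n},Q^{\otimes n})$. Remark~\ref{rem:sharp} gives the optimal entropy exactly when $P=Q(\cdot\mid A)$, so we assume
\begin{equation}\label{eq:assume}
D_\beta(P\|Q)<\infty\ \text{ for some }\beta>1/\alpha,\qquad\text{and $r$ is not $P$-a.s.\ constant.}
\end{equation}
Let $\tilde P$ be the distribution with $\dd\tilde P/\dd Q$ proportional to $r^{1/\alpha}$. Let $\mu$ and $\sigma^2\in(0,\infty)$ be the mean and variance of $\ln r$ under $\tilde P$. If $\ln r$ is $P$-a.s.\ confined to some set $a+d\mathbb Z$ with $d>0$, let $d$ be the largest such span. Otherwise (the \emph{nonlattice} case) let $d=0$. Define
\[
C_0=\alpha^\alpha,\qquad C_d=\frac{1-e^{-d}}{d}\Big(\frac{d}{1-e^{-d/\alpha}}\Big)^\alpha\quad(d>0),\qquad
\cint(t)=\frac1t\log\frac{2^t-1}{t\ln2}-\log(2\ln2),
\]
and
\begin{equation}\label{eq:En}
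E_n=nD_{1/\alpha}(P\|Q)+\frac12\log(2\pi n\sigma^2)+\frac{1}{1-\alpha}\log\frac{C_d}{\sqrt\alpha}.
\end{equation}
\begin{theorem}\label{thm:iid}
Assume~\eqref{eq:assume}.
\begin{enumerate}
\item[(a)] Both $H^*_{\alpha,n}$ and $H^{\mathrm c}_{\alpha,n}$ equal $E_n+o(1)$. Both exceed $\DCS_{\alpha,n}$ by $O(2^{-n\Delta})$, where
\[
\Delta=(1-\alpha)\big(D_{1/\alpha}(P\|Q)-D_{1/\bar\alpha}(P\|Q)\big)>0 .
\]
\item[(b)] If $d=0$ or $d/\ln2$ is irrational, then both $L^*_n(t)$ and $L^{\mathrm c}_n(t)$ equal $E_n+\cint(t)+o(1)$.
\end{enumerate}
\end{theorem}
The first term of~\eqref{eq:En} is the rate found in~\cite[Thm.~4]{hal}. The constant $\cint(t)$ is the exact price of integer codeword lengths, and it replaces the one-bit uncertainty of Proposition~\ref{prop:campbell}. The proof uses the following estimate for the width function $w_n$ of $(P^{\otimes n},Q^{\otimes n})$.
\begin{lemma}\label{lem:llt}
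Under~\eqref{eq:assume}, $\DCS_{\alpha,n}=E_n+o(1)$. Moreover, let $\xi\ne0$ be real, and suppose that $d=0$ or $\xi d\notin2\pi\mathbb Z$. Then $\int_0^\infty w_n(h)^{\alpha(1+\mathrm i\xi)}\,\dd h=o(W_{\alpha,n})$, where the integrand is $0$ when $w_n(h)=0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:llt}.
\end{proof}
\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Condition~\eqref{eq:assume} also holds with $\bar\alpha$ in place of $\alpha$. Lemma~\ref{lem:llt} at the two orders gives $W_{\bar\alpha,n}^2/W_{\alpha,n}=O(2^{-n\Delta})$. Part (a) now follows from Corollary~\ref{cor:gap}.

For (b), write $W=W_{\alpha,n}$ and set
\[
b_0=\int_0^12^{-u}\,\dd u=\frac1{2\ln2},\qquad b_1=\int_0^12^{tu}\,\dd u=\frac{2^t-1}{t\ln2}.
\]
Since $\frac{1+t}{t}=\frac1{1-\alpha}$, we must show that the optimal value of $\E[2^{t\,l(\mathcal C(K))}]$ is $(1+o(1))\,b_0^tb_1W^{1+t}$.

For any sequence $B=B_n>0$, define $l(y)=\lceil\log(B/y^\alpha)\rceil$ and $u(y)=l(y)-\log(B/y^\alpha)\in[0,1)$. For an integer $j\ne0$ and $\xi=2\pi j/\ln2$, the function $e^{2\pi\mathrm iju(y)}$ is a unimodular constant times $y^{\mathrm i\alpha\xi}$. By Lemma~\ref{lem:llt} and Weyl's criterion, the law of $u(w_n(h))$ under the probability measure $w_n(h)^\alpha\,\dd h/W$ tends to the uniform law on $[0,1]$.

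\emph{Converse.} Take $B=b_0W$ and $\lambda=2(2^t-1)B^{1+t}$. Let $\psi(y)=\inf_{l\in\mathbb Z}(y2^{tl}+\lambda2^{-l})$, which is concave. For $y>0$, the increment of $y2^{tl}+\lambda2^{-l}$ from $l$ to $l+1$ is nonnegative exactly when $2^l\ge B/y^\alpha$. So the infimum is attained at $l(y)$, and
\[
\psi(y)=y^\alpha\big(B^t2^{tu(y)}+\lambda B^{-1}2^{-u(y)}\big).
\]
In particular $\psi$ is continuous at $0$, with $\psi(0)=0$. Consider any exact sampler and any code with lengths $l_k$. The Kraft inequality and Lemma~\ref{lem:major} give
\[
\sum_kp_k2^{tl_k}\ge\sum_k\psi(p_k)-\lambda\ge\int_0^\infty\psi(w_n(h))\,\dd h-\lambda=(1+o(1))\big(WB^tb_1+\lambda\big)-\lambda .
\]
Since $\lambda=O(W^{1+t})$, the right side is $(1+o(1))\,b_0^tb_1W^{1+t}$.

\emph{Achievability.} By (a), there are causal samplers with $S_\alpha(K)=(1+o(1))W$. Let $\chi$ be the real or imaginary part of $y^{\alpha(1+\mathrm i\xi)}$, with $\xi$ as above. Then $|\chi(y)|\le y^\alpha$, and $|\chi''(y)|$ is at most a constant times $y^{\alpha-2}$. So for a large constant $c$, both functions $cy^\alpha\pm\chi(y)$ satisfy the hypotheses of Lemma~\ref{lem:major}. Hence
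\[
\Big|\sum_k\chi(p_k)-\int_0^\infty\chi(w_n(h))\,\dd h\Big|\le c\,\big(S_\alpha(K)-W\big)=o(W).
\]
By Weyl's criterion again, $u(p_k)$ is asymptotically uniform under the weights $p_k^\alpha/S_\alpha(K)$.

Take $B=(1+\epsilon)b_0W$ with $\epsilon>0$, and give each index with $p_k>0$ the length $l(p_k)$. These lengths are positive for large $n$, since $B\to\infty$. Their Kraft sum is $B^{-1}\sum_kp_k^\alpha2^{-u(p_k)}\to\frac1{1+\epsilon}$. So for large $n$ they are the lengths of a prefix code, with room left for the indices of probability zero. This code has
\[
\sum_kp_k2^{tl(p_k)}=B^t\sum_kp_k^\alpha2^{tu(p_k)}=(1+o(1))(1+\epsilon)^t\,b_0^tb_1W^{1+t}.
\]
Letting $\epsilon\to0$ proves (b).
\end{proof}
This precision is enough to separate the Poisson functional representation~\cite{sfrl} from the optimum. That sampler outputs the index $i$ minimizing $T_i/r(U_i)$, where $\{T_i\}$ is an independent rate-one Poisson process.
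\begin{proposition}\label{prop:pfr}
Assume~\eqref{eq:assume} and $d=0$. The output $K_n$ of the Poisson functional representation for $(P^{\otimes n},Q^{\otimes n})$ satisfies
\[
\liminf_{n\to\infty}\big(H_\alpha(K_n)-H^*_{\alpha,n}\big)\ge\frac1t\log\Gamma(2+t).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:pfr}.
\end{proof}
By log-convexity of the gamma function, $\frac1t\log\Gamma(2+t)\ge\Gamma'(2)\log e>0.60$. On the other hand, $b_1\le2^t$ gives $\cint(t)\le-\log\ln2<0.53$. So under the same assumptions, the Campbell cost of $K_n$ with any code also stays a positive distance above $L^*_n(t)$.

The idea of serving the high layers first carries over to channel simulation. Let $X$ and $Y$ have finite alphabets, with every letter of positive probability, and write $P_x=\mathrm P_{Y|X}(\cdot\mid x)$. Define
\[
w_y(h)=\sum_x\mathrm P_X(x)\,\ind\{P_x(y)>h\},\qquad W_\alpha(X\to Y)=\sum_y\int_0^1w_y(h)^\alpha\,\dd h .
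\]
Let $Q^{\mathrm s}(y)$ be the distribution proportional to $\big(\sum_x\mathrm P_X(x)P_x(y)^{1/\alpha}\big)^\alpha$. Its normalizing sum equals $2^{(1-\alpha)I}$, where $I$ is Sibson's mutual information of order $1/\alpha$~\cite{sibson}.
\begin{theorem}\label{thm:channel}
Let $(X^n,Y^n)$ consist of $n$ i.i.d.\ copies of a finite-alphabet pair $(X,Y)$ as above. Suppose that at least one $P_x$ is not of the form $Q^{\mathrm s}(\cdot\mid A)$. Then there is $\delta>0$ such that
\[
0\le R^*_\alpha(X^n\to Y^n)-\frac1{1-\alpha}\log W_\alpha(X^n\to Y^n)\le O(2^{-\delta n}).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:channel}.
\end{proof}
The hypothesis holds, for example, whenever all transition probabilities are positive and $X$ and $Y$ are dependent.

\section{Numerical Examples}\label{sec:examples}
Let $P$ and $Q$ be unit-variance normal distributions with means $0$ and $\theta>0$, and take $t=1$, so that $\alpha=\frac12$. Then $w(e^x)$ is the standard normal tail probability at $z=x/\theta+\theta/2$. Bounding it by $1$ for $z<0$ and by $\frac12e^{-z^2/2}$ for $z\ge0$ gives, for $\theta\ge2$,
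\[
W_{3/4}\le e^{-\theta^2/2}+2^{-3/4}\sqrt{8\pi/3}\;\theta e^{\theta^2/6}\le2\theta e^{\theta^2/6}.
\]
Also $W_{1/2}\ge e^{\theta^2/2}$ by~\eqref{eq:lorentz}. By Corollary~\ref{cor:gap}, both $H^*_{1/2}$ and $H^{\mathrm c}_{1/2}$ are within $8\theta^2e^{-\theta^2/6}\log e$ of $\DCS_{1/2}$. For $\theta=10$, one of the examples in~\cite{hal}, this one-shot gap is below $10^{-4}$ bits. The Campbell cost is then known to within $1.0001$ bits, compared with the typical gap of 5 to 10 bits reported there.

For $n$ i.i.d.\ samples and any $\theta>0$, Theorem~\ref{thm:iid} shows that $L^*_n(1)$ and $L^{\mathrm c}_n(1)$ both equal
\[
n\theta^2\log e+\tfrac12\log(2\pi n\theta^2)+\cint(1)+o(1),\qquad\cint(1)=0.0575\ldots
\]
The Poisson functional representation needs at least $0.94$ bits more for large $n$. Causal samplers with a nonincreasing index distribution have infinite cost per sample here~\cite{hal}.

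Finally, consider a binary symmetric channel with uniform input and crossover probability $0<p<\frac12$. By symmetry, $W_\alpha(X^n\to Y^n)$ equals $W_{\alpha,n}$ for $P=\mathrm{Bern}(p)$ and $Q=\mathrm{Bern}(\frac12)$. Theorem~\ref{thm:channel} and Lemma~\ref{lem:llt} give $R^*_\alpha(X^n\to Y^n)=E_n+o(1)$ for this pair, with $d=\ln\frac{1-p}{p}$. At $\alpha=\frac12$, the bounds~\eqref{eq:fhal} are three bits apart.

\section{Conclusion}
The optimal R\'enyi entropy of causal exact sampling is described by the integral $J_\alpha$, with sharp additive error terms. For product distributions satisfying~\eqref{eq:assume}, causal samplers are optimal among all samplers up to an exponentially small error in entropy. Several questions remain open. We have no analogue of~\eqref{eq:main} for noncausal samplers: when $\DCS_\alpha-\DCS_{\bar\alpha}$ is small, Corollary~\ref{cor:gap} still leaves a constant gap for $H^*_\alpha$. Theorem~\ref{thm:iid}(b) omits the case where $\log r$ has rational span, and Theorem~\ref{thm:channel} omits channels whose rows are all conditionings of $Q^{\mathrm s}$. We have also made no attempt to control running time.

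\appendix
\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}
Put $b=v(0)\in(0,1]$, $x=v(1)/b$, $\rho=q/b$, and $m=m(q)$. Then $q\le\rho$ and $x\le\rho\le1$, so $\rho=x+(1-x)\theta$ for some $\theta\in[0,1]$. On $[v(1),b]$ the function $y^\alpha$ lies above its chord, which gives
\[
\int_0^1v^\alpha\ge b^\alpha\big(\theta+(1-\theta)x^\alpha\big).
\]
Since $v^\alpha\ge b^{\alpha-1}v$ and $\Phi'=v$ almost everywhere, we also have
\[
\int_0^1v^\alpha(\Phi^{\alpha-1}-1)\ge b^{\alpha-1}m=b^\alpha\rho m/q .
\]
Recall that $(1-q)^\alpha=1-\alpha(q+m)$. After dividing by $b^\alpha$, it suffices to prove
\begin{equation}\label{eq:AB}
A+B\le\kappa(1-x^\alpha),\qquad\text{where}\quad A=\rho^\alpha-\theta-(1-\theta)x^\alpha,\quad B=\kappa\alpha(q+m)-\rho m/q .
\end{equation}

\emph{Bound on $B$.} Since $\kappa\alpha=\frac{1-\alpha}{3-\alpha}$, the first bound in~\eqref{eq:m} is equivalent to $m\ge\kappa\alpha(q^2+m)$. As $\rho\ge q$, this gives $\rho m/q\ge\kappa\alpha(\rho q+m)$. Hence
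\begin{equation}\label{eq:B}
B\le\kappa\alpha q(1-\rho)\le\kappa\alpha(1-x)\,\rho(1-\theta)\le\kappa(1-x^\alpha)\Big(x+\frac{1-x}{4}\Big).
\end{equation}
The last step uses $\alpha(1-x)\le1-x^\alpha$ and $\rho(1-\theta)=x(1-\theta)+(1-x)\theta(1-\theta)$.

\emph{Bound on $A$.} We claim that
\begin{equation}\label{eq:A}
A\le(1-x)(1-x^\alpha)(\theta^\alpha-\theta).
\end{equation}
This is an equality for $x\in\{0,1\}$. For fixed $0<x<1$, let $G(\theta)$ be the right side minus the left side. Then $G(0)=G(1)=0$, and
\begin{align*}
G'(1)&=x-x^\alpha\big(\alpha+(1-\alpha)x\big),\\
G''(\theta)&=\alpha(1-\alpha)(1-x)\rho^{\alpha-2}\big[(1-x)-(1-x^\alpha)(\rho/\theta)^{2-\alpha}\big].
\end{align*}
We have $G'(1)\le0$ because $\alpha+(1-\alpha)x\ge x^{1-\alpha}$. The ratio $\rho/\theta$ decreases in $\theta$, so there is $\theta_0$ such that $G$ is concave on $[0,\theta_0]$ and convex on $[\theta_0,1]$. On $[\theta_0,1]$, $G$ lies above its tangent at $1$, which is nonnegative there. On $[0,\theta_0]$, $G$ is concave with nonnegative endpoint values. This proves~\eqref{eq:A}.

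The maximum of $\theta^\alpha-\theta$ on $[0,1]$ is $t\alpha^{1/(1-\alpha)}$. The inequality $\ln\frac1\alpha\ge\frac{2(1-\alpha)}{1+\alpha}$ gives $\alpha^{1/(1-\alpha)}\le\sqrt\alpha/e$. Also $\sqrt\alpha(3-\alpha)\le2$. Hence $\theta^\alpha-\theta\le2\kappa/e<\frac34\kappa$, and $A\le\frac34\kappa(1-x)(1-x^\alpha)$. Adding this to~\eqref{eq:B} gives~\eqref{eq:AB}.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:llt}}\label{app:llt}
Let $\Lambda=\E_Q[r^{1/\alpha}]$, so that $\Lambda^\alpha=2^{(1-\alpha)D_{1/\alpha}(P\|Q)}$. Let $Z_n$ be a sum of $n$ independent copies of $\ln r$ under $\tilde P$. A change of measure gives
\begin{equation}\label{eq:tilt}
w_n(e^x)=\Lambda^ne^{-x/\alpha}\,\E[\chi(Z_n-x)],\qquad\chi(y)=e^{-y/\alpha}\,\ind\{y>0\}.
\end{equation}
Throughout, $x$ and $z$ are related by $x=n\mu+\sigma\sqrt n\,z$. Put $f_n(z)=\sigma\sqrt n\,\E[\chi(Z_n-x)]$. For every real $\xi$, substituting $h=e^x$ gives
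\begin{equation}\label{eq:reduce}
\Big|\int_0^\infty w_n^{\alpha(1+\mathrm i\xi)}\,\dd h\Big|=\Lambda^{n\alpha}(\sigma\sqrt n)^{1-\alpha}\,\Big|\int_{\mathbb R}e^{-\mathrm i\xi x}f_n(z)^{\alpha(1+\mathrm i\xi)}\,\dd z\Big| .
\end{equation}

We use the local limit theorem for i.i.d.\ summands of finite positive variance. Let $\phi$ be the standard normal density. If $d=0$, then for each bounded interval $I$, $\sigma\sqrt n\,\Pb(Z_n\in x+I)=|I|\phi(z)+o(1)$ uniformly in $x\in\mathbb R$~\cite{stone}. If $d>0$, then $\sigma\sqrt n\,\Pb(Z_n=x)=d\,\phi(z)+o(1)$ uniformly in $x\in na+d\mathbb Z$~\cite[\S49]{gk}. In both cases $\sqrt n\,\Pb(Z_n\in[x,x+1])$ is bounded uniformly in $n$ and $x$. We may therefore truncate $\chi$ and, when $d=0$, approximate it from above and below by step functions. This yields, uniformly in $z$,
\begin{equation}\label{eq:local}
f_n(z)=\phi(z)\Psi_n(x)+o(1),\qquad
\Psi_n(x)=\begin{cases}\int\chi=\alpha,&d=0,\\ d\sum_{j\in\mathbb Z}\chi(na+jd-x),&d>0.\end{cases}
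\end{equation}
For $d>0$, $\Psi_n$ is $d$-periodic. It equals $de^{-y/\alpha}/(1-e^{-d/\alpha})$, where $y\in(0,d]$ is the distance from $x$ to the next larger lattice point. In both cases the mean value of $\Psi_n^\alpha$ is $C_d$.

Next we control the tails. The function $f_n/\alpha$ is the density of $(Z_n-n\mu-\alpha\mathcal E)/(\sigma\sqrt n)$, where $\mathcal E$ is an independent standard exponential variable. By~\eqref{eq:assume}, $\ln r$ has a finite moment generating function near $0$ under $\tilde P$. So $\int f_n(z)|z|^{2t}\,\dd z$ is bounded in $n$. Applying~\eqref{eq:holder} with $\omega(z)=z^{-2}$ shows that $\int_{|z|>T}f_n^\alpha\to0$ as $T\to\infty$, uniformly in $n$.

The map $y\mapsto y^{\alpha(1+\mathrm i\xi)}$ is uniformly continuous on bounded subsets of $[0,\infty)$. So on $[-T,T]$, by~\eqref{eq:local}, the integrand on the right of~\eqref{eq:reduce} is
\[
\phi(z)^{\alpha(1+\mathrm i\xi)}\,\Theta_n(x)+o(1),\qquad\Theta_n(x)=e^{-\mathrm i\xi x}\Psi_n(x)^{\alpha(1+\mathrm i\xi)} .
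\]
If $\xi=0$, then $\Theta_n-C_d$ has an antiderivative in $x$ that is bounded uniformly in $n$. If $\xi$ is as in the lemma, the same is true of $\Theta_n$ itself. This is clear for $d=0$. For $d>0$, the integrals over successive periods form a geometric sequence with ratio $e^{-\mathrm i\xi d}\ne1$. Since $\dd x=\sigma\sqrt n\,\dd z$, integration by parts shows that such a term contributes $O(n^{-1/2})$ to the integral over $[-T,T]$.

Let $n\to\infty$ and then $T\to\infty$. The integral on the right of~\eqref{eq:reduce} tends to $0$ for $\xi$ as in the lemma. For $\xi=0$ it tends to $C_d\int\phi^\alpha=C_d\,\alpha^{-1/2}(2\pi)^{(1-\alpha)/2}$. Both claims follow.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:pfr}}\label{app:pfr}
We keep the notation of Appendix~\ref{app:llt}, and write $r_n=\dd P^{\otimes n}/\dd Q^{\otimes n}$. By~\cite[Eq.~(29)]{liananth} (see also~\cite[Eq.~(25)]{hal}), given $U_{K_n}=u$ the index $K_n$ is geometric with parameter $b(u)$, where $1/b(u)=\E_{U\sim Q^{\otimes n}}[\max\{r_n(u),r_n(U)\}]$. Thus $r_n\le1/b\le r_n+1$, and
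\[
p_k=\E_{Q^{\otimes n}}\big[r_nb(1-b)^{k-1}\big].
\]
Fix $T>0$ and let $|z|\le T$. Tilting by $r^t$ increases the mean of $\ln r$, so $\mu\ge\E_P[\ln r]>0$ and $x\to\infty$ uniformly in $z$. If $k=\lceil e^x\rceil$ and $r_n=e^{x+y}$ with $|y|\le T$, then $r_nb(1-b)^{k-1}=(1+o(1))\exp(-e^{-y})$, uniformly in $y$ and $z$. Changing measure as in~\eqref{eq:tilt},
\[
p_{\lceil e^x\rceil}\ge(1-o(1))\,\Lambda^ne^{-x/\alpha}\,\E[\chi_T(Z_n-x)],\qquad\chi_T(y)=e^{-y/\alpha}\exp(-e^{-y})\,\ind\{|y|\le T\}.
\]
As in~\eqref{eq:local}, $\sigma\sqrt n\,\E[\chi_T(Z_n-x)]\to\phi(z)\int\chi_T$ uniformly. Also $\int\chi_T\to\Gamma(1/\alpha)$ as $T\to\infty$. Insert these estimates in $S_\alpha(K_n)=\int_{\mathbb R}p_{\lceil e^x\rceil}^\alpha e^x\,\dd x$, restricted to $|z|\le T$. Comparing with~\eqref{eq:reduce} at $\xi=0$ and letting $T\to\infty$ gives
\[
\liminf_{n\to\infty}\frac{S_\alpha(K_n)}{W_{\alpha,n}}\ge\frac{\Gamma(1/\alpha)^\alpha}{\alpha^\alpha}=\Gamma(2+t)^\alpha .
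\]
Theorem~\ref{thm:iid}(a) completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:channel}}\label{app:channel}
We first prove one-shot bounds for an arbitrary finite pair $(X,Y)$, and then apply them to $(X^n,Y^n)$. Write $W=W_\alpha(X\to Y)$.

\emph{Lower bound.} The argument follows~\cite[Prop.~1]{sfrl} and~\cite{fhal}. Let $Y=f(X,Z)$ with $Z$ independent of $X$, and put $p_y=\Pb(Y=y\mid Z)$. For $\lambda>0$, let $e=\Pb(p_y>\lambda)$. Conditioning on $X$ gives
\[
\Pb(Y=y,\,p_y>\lambda)\le\sum_x\mathrm P_X(x)\min\{P_x(y),e\}=\int_0^ew_y .
\]
Since $\E[p_y]=\int_0^1w_y$, we get $\E[\min\{p_y,\lambda\}]\ge\lambda e+\int_e^1w_y\ge\int_0^1\min\{w_y,\lambda\}$. As in Lemma~\ref{lem:major}, it follows that $\E[\sum_yp_y^\alpha]\ge W$. Jensen's inequality in~\eqref{eq:arimoto} now gives $R^*_\alpha\ge\frac1{1-\alpha}\log W$.

\emph{Construction.} Fix $0<\epsilon\le\frac12$ and a positive distribution $Q$ on the output alphabet $\mathcal Y$. Give $\mathcal Y\times(0,1)$ the product of counting measure and Lebesgue measure. The set $G_x=\{(y,h):h<P_x(y)\}$ has measure $1$. Choose $c_x>0$ so that its lower part
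\[
A_x=\{(y,h)\in G_x:h<c_xQ(y)\}
\]
has measure $1-\epsilon$, and let $B_x=G_x\setminus A_x$. Put $\tau_0=\frac1\epsilon\ln\frac1{1-\epsilon}\le1+\epsilon$.

Let $Z$ be a unit-intensity Poisson process of points $\zeta=(y,h,\tau)$ in $\mathcal Y\times(0,1)\times(0,\infty)$. On input $x$, select the point with least $\tau$ in $B_x\times(0,\tau_0)$. If there is none, select the point with least $\tau$ in $A_x\times(0,\infty)$. The first case has probability $1-e^{-\epsilon\tau_0}=\epsilon$. So the selected $(y,h)$ is uniform on $G_x$, and its coordinate $y$ has distribution $P_x$.

Let $\bar p(\zeta)$ be the probability, over $X$ and $Z$, that $\zeta$ is selected from $Z\cup\{\zeta\}$. With $v(y,h)=\Pb((y,h)\in A_X)$,
\[
\bar p(y,h,\tau)\le w_y(h)\,\ind\{\tau<\tau_0\}+v(y,h)\,e^{-\tau/2}.
\]
Subadditivity of the $\alpha$th power gives
\begin{equation}\label{eq:Omega}
\Omega\coloneqq\int\bar p(\zeta)^\alpha\,\dd\zeta\le(1+\epsilon)W+\frac2\alpha\int v^\alpha .
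\end{equation}

\emph{Entropy of the construction.} As in~\cite{ringtoss,fhal,li2026}, we attach weights to the points of the common randomness. We use the Mecke equation~\cite[Thm.~4.1]{lastpenrose}, which states that $\E[\sum_{\zeta\in Z}f(\zeta,Z)]=\int\E[f(\zeta,Z\cup\{\zeta\})]\,\dd\zeta$ for measurable $f\ge0$.

Let $p(\zeta\mid Z)$ be the conditional probability that $\zeta$ is selected, and let $N=\sum_{\zeta\in Z}\bar p(\zeta)^\alpha$. Points with $\bar p(\zeta)=0$ are almost surely not selected, and we omit them. Merging points with the same $y$ and applying~\eqref{eq:holder} with $\omega=\bar p^\alpha$,
\begin{equation}\label{eq:weights}
\Big(\sum_y\Pb(Y=y\mid Z)^\alpha\Big)^{1/\alpha}\le\Big(\sum_{\zeta\in Z}p(\zeta\mid Z)^\alpha\Big)^{1/\alpha}\le N^t\sum_{\zeta\in Z}p(\zeta\mid Z)\,\bar p(\zeta)^{\alpha-1}.
\end{equation}
Adding a point raises $N$ by at most $1$. Given $X=x$, the event that an added point $\zeta$ is selected is either impossible or is the event that $Z$ avoids a fixed set. Conditioning on the latter deletes the points of that set, which can only decrease $N$. By the Mecke equation, the right side of~\eqref{eq:weights} thus has expectation at most $\Omega\,\E[(N+1)^t]$.

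The Mecke equation also gives $\E[(N+c)^j]\le(\Omega+c)\,\E[(N+c+1)^{j-1}]$ for $c\ge0$ and integers $j\ge1$. Iterating, $\E[(N+1)^j]\le(\Omega+j)^j$. Taking $j=\lceil t\rceil$ and using Jensen's inequality, we conclude that
\begin{equation}\label{eq:Rupper}
R^*_\alpha(X\to Y)\le\frac1t\log\big(\Omega\,(\Omega+\lceil t\rceil)^t\big)\le\frac1{1-\alpha}\log\big(\Omega+\lceil t\rceil\big).
\end{equation}

\emph{The lower parts.} By Markov's inequality,
\[
\epsilon\le P_x\{y:P_x(y)>c_xQ(y)\}\le\big(2^{D_{1+t/2}(P_x\|Q)}/c_x\big)^{t/2}.
\]
So for any $s>t$,
\[
c\coloneqq\E[c_X^s]^{1/s}\le\epsilon^{-2/t}\,\vartheta_s,\qquad\text{where}\quad\vartheta_s=\Big(\sum_x\mathrm P_X(x)\,2^{sD_{1+t/2}(P_x\|Q)}\Big)^{1/s}.
\]
Let $\omega(y,h)=\min\{1,(h/(cQ(y)))^{-s/t}\}$. Then $\int\omega\le cs/(s-t)$. Since $h/Q(y)<c_x$ on $A_x$, we also have $\int v\omega^{-t}\le1+\E[(c_X/c)^s]=2$. By~\eqref{eq:holder},
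\begin{equation}\label{eq:v}
\int v^\alpha\le2^\alpha\Big(\frac{s}{s-t}\,\epsilon^{-2/t}\,\vartheta_s\Big)^{1-\alpha}.
\end{equation}

\emph{The product channel.} For the single-letter pair and $Q=Q^{\mathrm s}$, direct substitution gives $\sum_x\mathrm P_X(x)2^{tD_{1+t}(P_x\|Q^{\mathrm s})}=2^{tI}$. We have $D_{1+t/2}(P_x\|Q^{\mathrm s})\le D_{1+t}(P_x\|Q^{\mathrm s})$ for all $x$, and by hypothesis the inequality is strict for some $x$. Hence $\vartheta_t<2^I$. By continuity, we can fix $s>t$ with $1\le\vartheta_s<2^I$.

Now apply the one-shot bounds to $(X^n,Y^n)$ with $Q=(Q^{\mathrm s})^{\otimes n}$. This replaces $\vartheta_s$ by $\vartheta_s^n$. Applying~\eqref{eq:lorentz} to each output sequence gives $W\ge2^{n(1-\alpha)I}$. By~\eqref{eq:Omega} and~\eqref{eq:v}, there is a constant $C$, independent of $n$ and $\epsilon$, such that
\[
\frac{\Omega+\lceil t\rceil}{W}\le1+\epsilon+C\big(\epsilon^{-2/t}(\vartheta_s2^{-I})^n\big)^{1-\alpha}+\lceil t\rceil\,2^{-n(1-\alpha)I}.
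\]
With $\epsilon=(\vartheta_s2^{-I})^{nt/4}$ and $n$ large, the right side is $1+O(2^{-\delta n})$ for some $\delta>0$. The theorem follows from~\eqref{eq:Rupper}.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{harsha} P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~1, pp.~438--449, 2010.
\bibitem{sfrl} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, pp.~6967--6978, 2018.
\bibitem{campbell} L. L. Campbell, ``A coding theorem and R\'enyi's entropy,'' \emph{Information and Control}, vol.~8, no.~4, pp.~423--429, 1965.
\bibitem{hal} S. Hill, F. Alajaji, and T. Linder, ``Communication complexity of exact sampling under R\'enyi information,'' arXiv:2506.12219, 2025.
\bibitem{fanwagner} Fan and Wagner, work on exact sampling and the R\'enyi channel simulation divergence, cited as reference [20] of~\cite{fhal}.
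\bibitem{fhal} G. Flamich, S. Hill, F. Alajaji, and T. Linder, ``Functional information, optimal channel simulation and lossy source coding,'' arXiv:2611.20279, 2026.
\bibitem{agrs} G. Flamich and L. Theis, ``Adaptive greedy rejection sampling,'' in \emph{Proc. IEEE ISIT}, 2023, pp.~454--459.
\bibitem{goc} D. Goc and G. Flamich, ``On channel simulation with causal rejection samplers,'' in \emph{Proc. IEEE ISIT}, 2024, pp.~1682--1687.
\bibitem{liuverdu} J. Liu and S. Verd\'u, ``Rejection sampling and noncausal sampling under moment constraints,'' in \emph{Proc. IEEE ISIT}, 2018, pp.~1565--1569.
\bibitem{fsw} G. Flamich, S. M. Sriramu, and A. B. Wagner, ``The redundancy of non-singular channel simulation,'' in \emph{Proc. IEEE ISIT}, 2025.
\bibitem{ringtoss} S. Hill, F. Alajaji, T. Linder, and G. Flamich, ``Rejection sampling is optimal for relative entropy coding,'' arXiv:2604.23076, 2026.
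\bibitem{li2026} C. T. Li, ``The optimal constant for one-shot channel simulation and strong functional representation lemma,'' arXiv:2611.13397, 2026.
\bibitem{sibson} R. Sibson, ``Information radius,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~14, pp.~149--160, 1969.
\bibitem{stone} C. Stone, ``A local limit theorem for nonlattice multi-dimensional distribution functions,'' \emph{Ann. Math. Statist.}, vol.~36, no.~2, pp.~546--551, 1965.
\bibitem{gk} B. V. Gnedenko and A. N. Kolmogorov, \emph{Limit Distributions for Sums of Independent Random Variables}. Addison-Wesley, 1954.
\bibitem{liananth} C. T. Li and V. Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~5, pp.~2624--2651, 2021.
\bibitem{lastpenrose} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
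\end{thebibliography}
\end{document}
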